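# A short proof of the Sidi–Bridger convergence and stability theorems for vector extrapolation methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sidi and Bridger determined the asymptotic error, and proved the stability, of four vector extrapolation methods: Minimal Polynomial Extrapolation, Reduced Rank Extrapolation, Modified Minimal Polynomial Extrapolation, and the Topological Epsilon Algorithm. Their theorems concern sequences with an asymptotic expansion of the kind produced by linear iteration with a defective matrix. The order of extrapolation is fixed at a gap in the moduli of the eigenvalues, and the last two methods need a nondegeneracy condition. We prove these theorems under the original hypotheses by one short argument that covers all four methods and expands no determinants. After multiplication by a negative power of a companion matrix, the defining equations become a small perturbation of a fixed nonsingular system. This gives the existence of the approximations for large starting index, the leading term of their error, and the rate of convergence of their coefficients. The corresponding theorem on extensions of the power method follows in the same way.

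## 1. Introduction

Throughout, $\boldsymbol B$ is a complex normed space, which need not be complete or finite dimensional. Whenever an inner product $(\cdot,\cdot)$ is used, it is linear in its second argument and induces the norm. We consider sequences $x_0,x_1,\ldots$ in $\boldsymbol B$ with

$$x_m\sim s+\sum_{j\ge1}P_j(m)\lambda_j^m\quad\text{as } m\to\infty,\qquad P_j(m)=\sum_{l=0}^{p_j}y_{jl}\binom ml. \tag{1.1}$$

The hypotheses are those of Sidi and Bridger [14]. The vectors $y_{jl}$ are linearly independent. The scalars $\lambda_j$ are distinct and different from $0$ and $1$, and only finitely many share any one modulus. They are listed by nonincreasing modulus, and those of equal modulus by nonincreasing $p_j$. Relation (1.1) stands for

$$x_m-s-\sum_{j<N}P_j(m)\lambda_j^m=O\big(m^{p_N}|\lambda_N|^m\big)\quad\text{for each } N. \tag{1.2}$$

The series may terminate, in which case the remainder after its last term is zero for large $m$.

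Put $u_m=\Delta x_m=x_{m+1}-x_m$ and $w_m=\Delta^2x_m$, and fix integers $k\ge1$ and $q\ge0$. We study Modified Minimal Polynomial Extrapolation (MMPE) [1,15], the Topological Epsilon Algorithm (TEA) [1], Minimal Polynomial Extrapolation (MPE) [2], and Reduced Rank Extrapolation (RRE) [3,6]. Each approximates the limit or anti-limit $s$ by

$$s_{n,k}=\sum_{i=0}^k\gamma_ix_{n+q+i},\qquad \sum_{i=0}^k\gamma_i=1. \tag{1.3}$$

In terms of $z_m=\sum_{i=0}^k\gamma_iu_{m+i}$, the other $k$ equations for the $\gamma_i=\gamma_i^{(n,k)}$ are

$$\begin{aligned}
Q_{i+1}(z_n)&=0&&\text{for MMPE},\\
Q(z_{n+i})&=0&&\text{for TEA},\\
(u_{n+i},z_n)&=0&&\text{for MPE},\\
(w_{n+i},z_n)&=0&&\text{for RRE},
\end{aligned}\qquad 0\le i\le k-1. \tag{1.4}$$

Here $Q,Q_1,\ldots,Q_k$ are given bounded linear functionals. We say that $s_{n,k}$ exists if these $k+1$ linear equations have exactly one solution. Equivalently, the denominator in the determinant representation [14, (1.17)] is nonzero.

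For the case in which all $p_j=0$, the behavior of $s_{n,k}$ as $n\to\infty$ was found by Sidi, Ford, and Smith [15] and by Sidi [9]. Sidi and Bridger [14] treated arbitrary $p_j$; see also [13, Chapter 6]. They write $s_{n,k}-s$ as a quotient of determinants, expand both into multiple sums, and reduce the dominant terms to confluent Vandermonde determinants. One such analysis covers MMPE and TEA, and a second covers MPE and RRE. Related results for Padé approximants and the scalar epsilon algorithm were obtained in [11,12].

For sequences generated by a matrix iteration there is a shorter route to some error bounds, in which the residual is compared with that of a trial polynomial; see Sidi [10] and Sidi and Shapira [16]. That argument uses the iteration matrix and an optimality property of the method, and it yields upper bounds only. We know of no earlier proof of the full theorems of [14] that avoids determinant expansions.

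The proof given here rests on one observation. Let $X_n$ have the columns $x_n-s,\ldots,x_{n+k-1}-s$, and let $C$ be the companion matrix of the recurrence satisfied by the dominant part of (1.1). The columns of $X_n$ may become nearly dependent, but $X_nC^{-n}$ converges. In the corresponding coordinates the matrix of the system (1.4) has a nonsingular limit, so it only remains to solve that system.

The ingredients are classical. Writing an unknown polynomial as its expected limit plus a correction, and passing to the limit in the linear system for the correction, is the idea of Saff's proof of de Montessus's theorem [8]; see [5] for a vector version. Expressing a shift by a companion matrix is standard in Prony's method; see, for example, [4]. Normalizing by inverse powers of a dominant block is standard in the analysis of subspace iteration [7, Chapter 5]. Our contribution is to combine these devices into a single proof for all four methods. Only elementary linear algebra is assumed.

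Section 2 recalls how (1.1) arises. The results are stated in Section 3 and proved in Section 4. Section 5 treats the extensions of the power method.

## 2. Example: linear iterations

Let $x_{m+1}=Tx_m+b$, where $T$ is a square matrix with $I-T$ invertible, and let $s=(I-T)^{-1}b$. Split $x_0-s$ along the generalized eigenspaces of $T$, and let $v_j$ be the nonzero components that belong to eigenvalues $\lambda_j\ne0$. Put

$$y_{jl}=\lambda_j^{-l}(T-\lambda_jI)^lv_j,\qquad 0\le l\le p_j,$$

where $p_j$ is the last index giving a nonzero vector. These vectors are scaled Jordan chains for distinct eigenvalues, so they are linearly independent. By the binomial theorem, $T^mv_j=P_j(m)\lambda_j^m$. Since $x_m-s=T^m(x_0-s)$, relation (1.1) holds with a finite sum, and is an equality for large $m$. This is the example of [14, Section 2]. The proofs below do not assume that the sequence arises in this way.

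## 3. Statement of convergence and stability results

Fix $t\ge1$ and $k$ with

$$|\lambda_t|>|\lambda_{t+1}|,\qquad k=\sum_{j=1}^t(p_j+1). \tag{3.1}$$

Write $p=p_{t+1}$. Let $r$ be the number of $\lambda_j$ of modulus $|\lambda_{t+1}|$, and let $r'$ be the number of these with $p_j=p$. Put

$$\chi(\lambda)=\prod_{j=1}^t(\lambda-\lambda_j)^{p_j+1},\qquad \pi(\lambda)=\frac{\chi(\lambda)}{\chi(1)}=\sum_{i=0}^k\delta_i\lambda^i. \tag{3.2}$$

With $\hat p=\max\{p_j:|\lambda_j|=|\lambda_t|\}$, define

$$\epsilon_n=n^p|\lambda_{t+1}|^n,\qquad \eta_n=n^{p+\hat p}\,|\lambda_{t+1}/\lambda_t|^n. \tag{3.3}$$

Thus $\eta_n\to0$ geometrically, whether or not $\epsilon_n\to0$. The nondegeneracy conditions of [14] are

$$\text{the } k\times k \text{ matrix } \big(Q_i(y_{jl})\big)_{1\le i\le k;\ j\le t,\ 0\le l\le p_j}\text{ is nonsingular}\qquad\text{for MMPE}, \tag{3.4}$$

$$Q(y_{jp_j})\ne0,\quad 1\le j\le t,\qquad\text{for TEA}. \tag{3.5}$$

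**Theorem 3.1.** *Let $x_m$ be as in Section 1, and let $k$ be given by* (3.1). *Assume* (3.4) *for MMPE and* (3.5) *for TEA. Then, for each of the four methods, $s_{n,k}$ exists for all large $n$, and*

$$s_{n,k}-s=\Gamma(n)\,n^{p}|\lambda_{t+1}|^n,\qquad 
\Gamma(n)=\sum_{j=1}^{r'}\Gamma_j\left(\frac{\lambda_{t+j}}{|\lambda_{t+j}|}\right)^{n}+O(1/n). \tag{3.6}$$

*The vectors $\Gamma_j$ do not depend on $n$, are linearly independent, and are the same for MPE as for RRE. In particular, $\|\Gamma(n)\|$ lies between two positive constants for all large $n$.*

**Theorem 3.2.** *Under the same hypotheses,*

$$\gamma_i^{(n,k)}=\delta_i+O(\eta_n),\qquad 0\le i\le k. \tag{3.7}$$

*Hence $\sum_i\gamma_i^{(n,k)}\lambda^i\to\pi(\lambda)$, and each method is asymptotically stable: $\sum_i|\gamma_i^{(n,k)}|$ remains bounded as $n\to\infty$.*

**Remarks.** (1) These statements contain Theorems 3.1 and 3.2 of [14], together with the refinements stated after them there. A formula for $\Gamma_j$ is given in (4.10).

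(2) In [14] the rate in (3.7) is stated, without details of proof, as $O(n^\alpha|\lambda_{t+1}/\lambda_t|^n)$ for some integer $\alpha\ge p$, with $\alpha=p$ when $\hat p=0$. Here $\alpha=p+\hat p$.

**Note:** For TEA the proof does not need the $y_{jl}$ to be linearly independent, except to obtain the independence of the $\Gamma_j$ and the lower bound on $\|\Gamma(n)\|$. All the other conclusions therefore hold for scalar sequences with $y_{jp_j}\neq0$, on taking $\boldsymbol B=\mathbb C$ and $Q$ the identity. This is the case of the Shanks transformation, which is also covered in [14].

## 4. Proofs of main results

Let $E$ be the shift, $Eb_m=b_{m+1}$. We identify $\xi\in\mathbb C^k$ with the polynomial $\xi(\lambda)=\sum_{i<k}\xi_i\lambda^i$, and write $e_0,\ldots,e_{k-1}$ for the standard basis. An element $(v_0,\ldots,v_{k-1})$ of $\boldsymbol B^k$ is abbreviated to $[v_h]$ and has norm $\max_h\|v_h\|$. Estimates for linear maps are in operator norm.

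### 4.1. The companion matrix

We begin with a textbook fact about linear recurrences. The zero polynomial is given degree $-1$.

**Lemma 4.1.** *Let $b_m=\sum_{j=1}^tR_j(m)\lambda_j^m$, where the $R_j$ are polynomials with scalar or vector coefficients. A scalar polynomial $f$ satisfies $f(E)b_m=0$ for all $m\ge0$ if and only if it is divisible by $\prod_j(\lambda-\lambda_j)^{1+\deg R_j}$.*

**Proof.** The operator $E-\mu$ sends $R(m)\lambda_j^m$ to $\big(\lambda_jR(m+1)-\mu R(m)\big)\lambda_j^m$. For $R\ne0$, this preserves the degree if $\mu\ne\lambda_j$, and lowers it by exactly one if $\mu=\lambda_j$. Factoring $f$, we see that $f(E)$ removes the $j$th term exactly when $(\lambda-\lambda_j)^{1+\deg R_j}$ divides $f$. If the $j$th term survives, further factors $E-\lambda_i$ remove the other terms and reduce this one to $y\lambda_j^m$ with $y\ne0$. So $f(E)b_m$ cannot have been the zero sequence. □

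Split the sequence as

$$x_m-s=a_m+\rho_m,\qquad a_m=\sum_{j=1}^tP_j(m)\lambda_j^m,\qquad \rho_m=O(\epsilon_m). \tag{4.1}$$

Define linear maps $A_m,X_m:\mathbb C^k\to\boldsymbol B$ by

$$A_m\xi=\sum_{i<k}\xi_ia_{m+i},\qquad X_m\xi=\sum_{i<k}\xi_i(x_{m+i}-s),$$

and put $A=A_0$. Let $C$ be the companion matrix of $\chi$, that is, the matrix of $\xi(\lambda)\mapsto\lambda\xi(\lambda) \bmod \chi(\lambda)$. Put $G=C-I$.

By Lemma 4.1, $\chi(E)a_m=0$. This says that $A_{m+1}=A_mC$, so

$$A_m=AC^m,\qquad X_m=AC^m+O(\epsilon_m).$$

The eigenvalues of $C$ are $\lambda_1,\ldots,\lambda_t$, with multiplicities $p_j+1$. Hence $C$ and $G$ are invertible, and the Jordan form of $C$ gives

$$\|C^{-n}\|=O\big(n^{\hat p}|\lambda_t|^{-n}\big),\qquad\text{so that}\qquad \epsilon_n\|C^{-n}\|=O(\eta_n). \tag{4.2}$$

For fixed $h,\nu\ge0$ we have $\Delta^\nu X_{n+h}=AC^{n+h}G^\nu+O(\epsilon_n)$. Multiplying by $C^{-n}$, we obtain the estimate on which the proof rests:

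$$(\Delta^\nu X_{n+h})\,C^{-n}=AC^hG^\nu+O(\eta_n). \tag{4.3}$$

### 4.2. The limiting system

Define a bounded linear map $F:\boldsymbol B^k\to\mathbb C^k$ by letting the $i$th component of $F[v_h]$, $0\le i<k$, be

$$Q_{i+1}(v_0)\ \text{ for MMPE},\qquad Q(v_i)\ \text{ for TEA},\qquad (Ae_i,v_0)\ \text{ for MPE and RRE}. \tag{4.4}$$

Let $V=\operatorname{span}\{y_{jl}:j\le t\}$. This space contains the range of $A$.

**Lemma 4.2.** *Assume* (3.4) *for MMPE and* (3.5) *for TEA. For each method, the $k\times k$ matrix $M$ defined by $M\xi=F[AC^h\xi]$ is nonsingular.*

**Proof.** Suppose that $M\xi=0$.

For TEA, $Q(AC^m\xi)$ vanishes for $0\le m<k$, and hence for all $m\ge0$ by the Cayley–Hamilton theorem. Thus $\xi(E)$ annihilates the sequence $Q(a_m)$. By (3.5), $Q(P_j(m))$ has degree exactly $p_j$, so Lemma 4.1 shows that $\chi$ divides $\xi(\lambda)$. Since $\deg\xi<k$, we get $\xi=0$.

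For the other methods, we first show that $A$ maps $\mathbb C^k$ onto $V$. Its range contains every $a_m=AC^me_0$. If a linear functional $\phi$ on $V$ vanishes on every $a_m$, then Lemma 4.1 with $f=1$ shows that each polynomial $\phi(P_j(m))$, $j\le t$, is zero. Thus $\phi(y_{jl})=0$ for $j\le t$, and $\phi=0$. So $A$ is onto $V$, and it is injective because $\dim V=k$.

Now $M\xi=0$ says that the vector $A\xi\in V$ is annihilated by $Q_1,\ldots,Q_k$ (MMPE), or is orthogonal to $V$ (MPE and RRE). In both cases $A\xi=0$, using (3.4) in the first. Hence $\xi=0$. □

### 4.3. Convergence and stability proofs for all four methods

**Proof of Theorems 3.1 and 3.2.** *Step 1: the equations.* The conditions (1.4) can be written as

$$F_n[z_{n+h}]=0,\qquad F_n=F+O(\eta_n), \tag{4.5}$$

with linear maps $F_n$ that do not depend on the $\gamma_i$. For MMPE and TEA take $F_n=F$. For MPE ($\nu=1$) and RRE ($\nu=2$), the conditions say that $z_n$ is orthogonal to the range of $\Delta^\nu X_n$. This is also the range of $(\Delta^\nu X_n)C^{-n}G^{-\nu}$, which equals $A+O(\eta_n)$ by (4.3). We obtain $F_n$ by putting this map in place of $A$ in (4.4).

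*Step 2: their solution.* Since $\pi(1)=1$, every polynomial $\gamma(\lambda)=\sum_{i=0}^k\gamma_i\lambda^i$ with $\gamma(1)=1$ has a unique representation

$$\gamma(\lambda)=\pi(\lambda)+(\lambda-1)\xi(\lambda),\qquad \xi=C^{-n}G^{-2}c,\quad c\in\mathbb C^k. \tag{4.6}$$

We take $c$ as the unknown. Put $d_m=\pi(E)\rho_m=O(\epsilon_m)$. Because $\pi(E)a_m=0$, we have for every $m$

$$\sum_{i=0}^k\gamma_ix_{m+i}-s=d_m+(\Delta X_m)\xi,\qquad z_m=\Delta d_m+(\Delta^2X_m)\xi. \tag{4.7}$$

Thus (4.5) is the $k\times k$ linear system

$$M_nc=-F_n[\Delta d_{n+h}],\qquad\text{where}\quad M_nc=F_n\big[(\Delta^2X_{n+h})C^{-n}G^{-2}c\big].$$

By (4.3) and (4.5), $M_n=M+O(\eta_n)$. Lemma 4.2 therefore shows that $M_n$ is invertible for large $n$, with $M_n^{-1}=M^{-1}+O(\eta_n)$. So $s_{n,k}$ exists, and

$$c=-M^{-1}F[\Delta d_{n+h}]+O(\eta_n\epsilon_n)=O(\epsilon_n). \tag{4.8}$$

By (4.2), $\xi=O(\eta_n)$. In view of (4.6), this proves Theorem 3.2.

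*Step 3: the error.* Take $m=n+q$ in the first identity of (4.7), and apply (4.3) and (4.8). This gives

$$s_{n,k}-s=d_{n+q}-L[\Delta d_{n+h}]+O(\eta_n\epsilon_n),\qquad L=AC^qG^{-1}M^{-1}F. \tag{4.9}$$

Here $L:\boldsymbol B^k\to V$ is bounded and independent of $n$, so $s_{n,k}-s=O(\epsilon_n)$.

To find the leading term, write $\mu_j=\lambda_{t+j}$ and $g_j=y_{t+j,p}$ for $1\le j\le r'$. By (1.2) with $N=t+r+1$, for each fixed $h\ge0$,

$$\rho_{n+h}=\frac{n^p}{p!}\sum_{j=1}^{r'}\mu_j^{n+h}g_j+O(\epsilon_n/n).$$

The same formula holds for $d_{n+h}$ with $g_j$ replaced by $\pi(\mu_j)g_j$. Substitution in (4.9) gives (3.6), with

$$\Gamma_j=\frac{\pi(\mu_j)}{p!}\Big(\mu_j^qg_j-(\mu_j-1)L[\mu_j^hg_j]\Big). \tag{4.10}$$

MPE and RRE have the same $F$, and hence the same $M$, $L$ and $\Gamma_j$.

Finally, modulo $V$, each $\Gamma_j$ is a nonzero multiple of $g_j$, and the $g_j$ are linearly independent modulo $V$. So the $\Gamma_j$ are linearly independent, and $\|\sum_j\omega_j\Gamma_j\|$ has a positive minimum on the compact set $|\omega_1|=\cdots=|\omega_{r'}|=1$. This gives the lower bound on $\|\Gamma(n)\|$ and completes the proof of Theorem 3.1. □

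**Example 4.1.** We check (4.10) in the scalar case of the Note in Section 3, with $0\le q\le k$. Fix $j$, drop the subscript, and put $b_m=AC^mG^{-1}M^{-1}F[\mu^hg]$. Then $b_q=L[\mu^hg]$ and $\pi(E)b_m=0$. By the definition of $M$, $\Delta b_m=\mu^mg$ for $0\le m<k$. Hence $\mu^mg-(\mu-1)b_m$ has the same value for all $0\le m\le k$. Multiplying by $\delta_m$ and summing shows that this value is $\pi(\mu)g$. Therefore

$$\Gamma_j=\frac{y_{t+j,p}}{p!}\prod_{i=1}^t\left(\frac{\lambda_{t+j}-\lambda_i}{1-\lambda_i}\right)^{2(p_i+1)}.$$

When all $p_i=0$ and the moduli are distinct, this is the constant found by Wynn [17]. The general scalar case is treated in [12].

## 5. Extensions of power method

Let $x_m$ satisfy (1.1) with $s=0$, and now allow one of the $\lambda_j$ to equal $1$. Following [14, Section 6], the dominant $\lambda_j$ are estimated by the zeros of a monic polynomial $P^{(n,k)}$ of degree $k$. With $z_m=P^{(n,k)}(E)x_m$, its coefficients are determined by

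$$Q_{i+1}(z_n)=0,\qquad Q(z_{n+i})=0,\qquad (x_{n+i},z_n)=0,\qquad\text{or}\qquad (u_{n+i},z_n)=0 \tag{5.1}$$

for $0\le i<k$. These are the MMPE, TEA, MPE and RRE extensions, respectively. The following is Theorem 6.1 of [14], again with $\alpha=p+\hat p$.

**Theorem 5.1.** *Let $x_m$ be as just described, and let $k$ be given by* (3.1). *Assume* (3.4) *for MMPE,* (3.5) *for TEA, and $\lambda_j\ne1$, $1\le j\le t$, for RRE. Then $P^{(n,k)}$ exists and is unique for all large $n$, and its coefficients differ from those of $\chi$ by $O(\eta_n)$.*

**Proof.** Neither (4.2), (4.3) nor Lemma 4.2 uses the invertibility of $G$. Step 1 of Section 4.3 puts (5.1) in the form (4.5), now with $\nu=0$ for MPE and $\nu=1$ for RRE. Only RRE requires $G^{-1}$. Write $P^{(n,k)}=\chi+\xi$ with $\xi=C^{-n}c$. Then

$$z_{n+h}=\chi(E)\rho_{n+h}+X_{n+h}C^{-n}c.$$

By (4.3), the system for $c$ has matrix $M+O(\eta_n)$ and right-hand side $O(\epsilon_n)$. For large $n$ it has a unique solution $c=O(\epsilon_n)$, and (4.2) gives $\xi=O(\eta_n)$. □
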